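# On the scope and the limits of variance expansion for plug-in predictive densities

Claude

*Autonomous unpublished manuscript*

SUMMARY

We study improvements on plug-in predictive densities under Kullback-Leibler loss when only a lower bound $r>0$ on the plug-in risk is known. For a Gamma variable with known shape, expanding the variance is known to give such an improvement, whatever the estimator and the distribution of the data. We prove a matching lower bound: a suitably tuned expansion achieves the largest risk reduction that any rule based on the point estimate can guarantee.

For every one-parameter natural exponential family, we then find the threshold $r^*$ such that a positive reduction can be guaranteed when $r>r^*$ and cannot when $r<r^*$. It is the supremum of the Shannon capacities of the pairs of Bernoulli distributions that arise as limits of the family, and so is at most $\log 2$. A condition on the variance function is necessary and sufficient for $r^*=0$. It holds for the Poisson, negative binomial and inverse Gaussian families and for the binomial with at least two trials, but fails for some absolutely continuous families. For $r>\log 2$, one explicit rule gives an improvement in all families with common support and monotone likelihood ratio.

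AMS 2020 subject classifications: 62C15, 62C20, 62B10, 62F10

Keywords and phrases: Channel capacity; Dominance; Exponential family; Gamma; Kullback-Leibler loss; Lower bound; Minimax; Plug-in; Predictive density; Variance expansion; Variance function.

## 1 Introduction

A plug-in predictive density ignores the error in the estimate on which it is built, and flattening the density is a natural remedy. For $Y\sim \mathrm{Ga}(\alpha,\beta)$ with known shape $\alpha$, L'Moudden, Marchand, Kortbi and Strawderman (2017, Theorem 5.1) showed that $\mathrm{Ga}(\alpha/k,k\hat\beta(X))$ dominates $\mathrm{Ga}(\alpha,\hat\beta(X))$ for a range of values $k>1$. For given $\alpha$, the range depends only on the infimum of the plug-in risk, and it is nonempty when this infimum is positive. Their Remark 5.1 points out that the distribution of $X$ is immaterial, whereas the argument needs $Y$ to be Gamma distributed.

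This leaves two questions. Could another rule, using the same information, guarantee a larger improvement? And for which distributions of $Y$ can any improvement of this kind be guaranteed?

Let $Y\sim P_\theta$, $\theta\in\Theta$, have density $q_\theta$ with respect to a measure $\nu$. Write
$$K(P,Q)=\int\log\frac{dP}{dQ}\,dP,\qquad D(\theta,t)=K(P_\theta,P_t).$$
A *problem* consists of a parameter set $C\subset\Theta$, an observable $X$ independent of $Y$ with arbitrary distributions indexed by $\theta\in C$, and an estimator $\hat\theta(X)$ with values in $\Theta$. The risk of a predictive distribution $\hat Q(\cdot;X)$ is $E_\theta K(P_\theta,\hat Q(\cdot;X))$. In particular, the plug-in risk is
$$R(\theta,\hat\theta)=E_\theta D(\theta,\hat\theta(X)).$$
We say that the problem has *level* $r$ if $r\le R(\theta,\hat\theta)<\infty$ for all $\theta\in C$.

A *correction* is a Markov kernel $t\mapsto Q_t$. It replaces the plug-in $P_{\hat\theta(X)}$ by $Q_{\hat\theta(X)}$, and variance expansion is an example. The best improvement that can be guaranteed at level $r$ is
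$$G(r)=\sup_{Q}\ \inf\Big\{R(\theta,\hat\theta)-E_\theta K(P_\theta,Q_{\hat\theta(X)})\Big\},\tag{1}$$
where the infimum is over all problems of level $r$ and all $\theta\in C$, and $\inf\emptyset=\infty$. The function $G$ is nonnegative and nondecreasing, and depends only on the family of $Y$.

Our findings are as follows.

- **(A)** For Gamma families with known shape, we evaluate $G(r)$ and show that variance expansion attains it (Theorem 2.1). The value is unchanged if $X$ is required to be Gamma distributed. The lower bound comes from a scale model for $X$ in which the expanded plug-in is minimax among all predictive densities. It also gives a sharp inequality between the plug-in and unrestricted minimax risks (Corollary 2.1).

- **(B)** For families with common support and monotone likelihood ratio, an explicit correction reduces a risk $r>\log2$ to at most $\log2+\log(1+r-\log2)$. The constant in the underlying inequality is best possible over this class (Theorem 3.1).

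- **(C)** For each one-parameter natural exponential family, we identify $r^*\in[0,\log2]$ such that $G(r)=0$ for $0<r<r^*$ and $G(r)>0$ for $r>r^*$ (Theorem 4.1).

- **(D)** For such a family, with variance function $V$, we show that $r^*=0$ if and only if $V''$ cannot approach $-2$ uniformly on intervals of a fixed Fisher length (Theorem 4.2). This describes exactly the one-parameter natural exponential families in which improvement can be guaranteed at every level.

Variance expansion for normal models under Kullback-Leibler loss was studied by Fourdrinier et al. (2011) and by Mukherjee and Johnstone (2012). Kubokawa, Marchand and Strawderman (2015, 2017) and L'Moudden and Marchand (2018) treat location models under other losses. These works obtain improvements within a prescribed class of densities, while (1) allows all corrections.

For general families, the closest results known to us are asymptotic. Komaki (1996) improves on plug-in densities by an amount governed by the mixture curvature of the model, whose square is here proportional to $V''+2$. Grünwald and Kotłowski (2010) modify plug-in codes for misspecified exponential families, and the Bernoulli family is exceptional in their work too. Recent work on Gamma prediction by Komaki (2026) and Li and Komaki (2026) concerns a different question, the admissibility of the Jeffreys predictive density.

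We use three standard facts, with $I$ denoting mutual information.

- Neither $K$ nor $I$ increases under data processing (Cover and Thomas, 2006).
- Both are lower semicontinuous under weak convergence (Posner, 1975).
- Under a proper prior, every predictive density has Bayes risk at least $I(\theta;Y\mid X)$, which is the Bayes risk of the posterior predictive density (Aitchison, 1975).

## 2 Optimality of variance expansion for Gamma models

In this section $P_\beta=\mathrm{Ga}(\alpha,\beta)$, with $\alpha>0$ known and $\beta>0$ a scale parameter. Thus
$$D(\beta,t)=\alpha\{\beta/t-\log(\beta/t)-1\}.$$
Let $\psi$ be the digamma function and $H$ denote differential entropy. The entropy of the logarithm of a $\mathrm{Ga}(z,1)$ variable is
$$h(z)=\log\Gamma(z)+z-z\psi(z).$$
The function $\log z-\psi(z)$ is strictly decreasing and tends to $\infty$ as $z\downarrow0$. Hence each $r>0$ determines a unique $\gamma\in(0,\alpha)$ through
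$$r=\alpha\{\log\gamma-\psi(\gamma)-\log\alpha+\psi(\alpha)\}.\tag{2}$$
We put
$$k_r=\alpha/\gamma,\qquad \rho(r)=h(\gamma)-h(\alpha).$$
Since $dr/d\gamma=k_r\,h'(\gamma)$, we have $\rho'(r)=1/k_r$. So $\rho$ is increasing and concave, and $0<\rho(r)<r$. Letting $\gamma\downarrow0$ shows that $\rho(r)=\log r+O(1)$ as $r\to\infty$.

The next identity is a rearrangement of equation (20) of L'Moudden et al. (2017), and $k_r$ is the zero of their function (21).

**Lemma 2.1.** *For all $r,\beta,t>0$,*
$$K\big(P_\beta,\mathrm{Ga}(\alpha/k_r,k_rt)\big)=\rho(r)+\frac{D(\beta,t)-r}{k_r}.\tag{3}$$

**Proof.** Write $k=k_r$. Using the densities of $\log Y$, together with $E_\beta Y=\alpha\beta$ and $E_\beta\log(Y/\beta)=\psi(\alpha)$, we find that the left side is
$$-h(\alpha)+\log\Gamma(\gamma)+\gamma\{\log k-\psi(\alpha)+1\}+D(\beta,t)/k .$$
By (2), $r/k=\gamma\{\psi(\alpha)-\psi(\gamma)-\log k\}$, and (3) follows. □

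For normal models, the expansion of the plug-in based on a normal $X$ is the minimax predictive density (George, Liang and Xu, 2006), which gives a lower bound at once. This route is closed here, since for Gamma distributed $X$ the minimum risk equivariant predictive density is not a Gamma density. We choose the distribution of $X$ so that $Y/X$ is Gamma distributed. The idea of choosing an input so that the output has maximum entropy is familiar from the capacity of additive noise channels (Cover and Thomas, 2006; Verdú, 1996).

**Theorem 2.1.** *Let $Y\sim\mathrm{Ga}(\alpha,\beta)$ with $\alpha$ known, and let $r>0$.*

**(a)** *Let $X=\beta/(k_rB)$, where $B\sim\mathrm{Beta}(\gamma,\alpha-\gamma)$, and let $\hat\beta(X)=X$. The plug-in has constant risk $r$, and its expansion $\mathrm{Ga}(\alpha/k_r,k_rX)$ has constant risk $\rho(r)$. For $0<a<b<\infty$, every predictive distribution satisfies*
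$$\sup_{a<\beta<b}E_\beta K(P_\beta,\hat Q(\cdot;X))\ \ge\ \rho(r)-\frac{\sqrt{2E(\log B)^2}}{\log(b/a)}.\tag{4}$$
*Hence the expansion is minimax on $(a,b)$ whenever $a=0$ or $b=\infty$.*

**(b)** *We have $G(r)=r-\rho(r)$, and $Q_t=\mathrm{Ga}(\alpha/k_r,k_rt)$ attains the supremum in (1).*

**(c)** *For any fixed $\alpha_1>0$, part (b) remains true if the infimum in (1) is restricted to $C=(0,\infty)$, $X\sim\mathrm{Ga}(\alpha_1,\beta)$ and nonrandomized estimators.*

**Proof.** **(a)** Write $k=k_r$. We have $E(kB)=1$ and $E\log B=\psi(\gamma)-\psi(\alpha)$. The plug-in risk is therefore $-\alpha E\log(kB)=r$, and (3) gives the risk of the expansion.

Let $\log\beta$ be uniform on $(\log a,\log b)$, and put
$$L=\log(b/a),\qquad \xi=-\log B,\qquad Z=\log(kX)=\log\beta+\xi,\qquad W=\log Y-Z .$$
Then $e^W=BY/\beta\sim\mathrm{Ga}(\gamma,1)$. The Bayes risk of any predictive distribution is at least
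$$I(\beta;Y\mid X)=H(W\mid Z)-h(\alpha)=\rho(r)-I(W;Z).$$
Since $W=\log(Y/\beta)-\xi$ and $Y/\beta$ is independent of $(\xi,Z)$,
$$I(W;Z)\le I(\xi;Z)=H(Z)-\log L .$$
Now $Z\ge\log a$ and $E(Z-\log b)_+\le E\xi^2/(2L)$. For $c>0$, comparison with the density $(L+c)^{-1}\exp\{-(z-\log b)_+/c\}$ on $(\log a,\infty)$ gives
$$H(Z)\le\log(L+c)+\frac{E\xi^2}{2Lc}\le\log L+\frac cL+\frac{E\xi^2}{2Lc}.$$
The choice $c^2=E\xi^2/2$ proves (4). Minimaxity follows on letting $L\to\infty$.

**(b)** By (3), the expansion reduces a risk $R\ge r$ by
$$r-\rho(r)+(1-1/k_r)(R-r)\ \ge\ r-\rho(r).$$
In the problem of part (a), with $C=(0,\infty)$, no correction guarantees more.

**(c)** Fix a correction $Q$, a number $r'>r$ and $\eta>0$. Let $B$ and $k$ now correspond to $r'$. By (a), there is $\beta_0$ such that $T=\beta_0/(kB)$ satisfies
$$EK(P_{\beta_0},Q_T)\ge\rho(r')-\eta .$$
Put $t(u)=\beta_0/(kF_B^{-1}(u))$, where $F_B$ is the cdf of $B$. Let $U=F_{\alpha_1}(X/\beta_0)$, where $F_{\alpha_1}$ is the $\mathrm{Ga}(\alpha_1,1)$ cdf. Define $\hat\beta_n(X)=t(U_n)$, where $U_n$ is the fractional part of $nU$.

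Under $\beta_0$, the estimator $\hat\beta_n$ is distributed as $T$. The improvement due to $Q$ at $\beta_0$ is thus at most $r'-\rho(r')+\eta$. We show that $\hat\beta_n$ has level $r$ for large $n$. The result then follows on letting $r'\downarrow r$ and $\eta\downarrow0$.

Let $f_\beta$ be the density of $U$ under $\beta$. It is a Gamma likelihood ratio on the quantile scale, so it belongs to $L^p(0,1)$ for some $p>1$. The same is then true of the density of $U_n$, which is
$$f_{\beta,n}(u)=\frac1n\sum_{j=0}^{n-1}f_\beta\Big(\frac{j+u}{n}\Big).$$
As $D(\beta,T)$ has moments of all orders, Hölder's inequality shows that $R(\beta,\hat\beta_n)$ is finite.

For $\beta<\beta_0/k$, the risk is at least $D(\beta,\beta_0/k)$. For $\beta>\max\{\beta_0,t(1/2)\}$, both $f_\beta$ and $f_{\beta,n}$ are increasing, so the risk is at least $\frac12D(\beta,t(1/2))$. Hence the risk exceeds $r$ outside a compact subset of $(0,\infty)$ that does not depend on $n$.

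Finally, suppose that $\beta_n\to\beta\in(0,\infty)$. The averaging operation that defines $f_{\beta,n}$ is a contraction of $L^1$. Approximating $f_\beta$ by continuous functions, and using $f_{\beta_n}\to f_\beta$ in $L^1$, we obtain $f_{\beta_n,n}\to1$ in $L^1$. Fatou's lemma gives
$$\liminf_n R(\beta_n,\hat\beta_n)\ge ED(\beta,T)=r'+D(\beta,\beta_0)>r .$$
The same holds along subsequences, so compactness completes the proof. □

**Corollary 2.1.** *Let $Y\sim\mathrm{Ga}(\alpha,\beta)$ with $\alpha$ known, and let $C$ and the model for $X$ be arbitrary. Let $\overline R$ be the minimax risk over $C$, and let $\overline R_{\rm plug}\in(0,\infty)$ be the minimax risk among plug-in densities. Then*
$$\overline R_{\rm plug}\ge\rho^{-1}(\overline R),$$
*where $\rho(0)=0$. Equality holds in the models of Theorem 2.1(a) with $a=0$ or $b=\infty$.*

**Proof.** For $r>\overline R_{\rm plug}$, apply (3) to an estimator whose maximum risk is at most $r$. This gives $\overline R\le\rho(r)$, and we let $r\downarrow\overline R_{\rm plug}$. In the stated models, $\overline R=\rho(r)$ and $\overline R_{\rm plug}\le r$, which forces equality. □

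For fixed $\alpha$, the plug-in minimax risk thus grows at least exponentially in the unrestricted one.

## 3 Improvements under monotone likelihood ratio

A general family has no shape parameter to adjust, so we work on the quantile scale. In this section $Y$ is real valued, the densities $q_\theta$ are positive, and each ratio $q_\theta/q_t$ is a monotone function of $y$. Integrals without limits are over $(0,1)$, unless a measure is shown.

Let $y_t$ be the quantile function of $P_t$, and set
$$g_{\theta,t}(v)=\frac{q_\theta}{q_t}\big(y_t(v)\big),\qquad 0<v<1 .$$
This is a monotone probability density. Its image under $y_t$ is $P_\theta$, and $D(\theta,t)=\int g_{\theta,t}\log g_{\theta,t}$.

For a density $w$ on $(0,1)$ that is bounded away from zero, let $Q^w_t$ be its image under $y_t$. The cdf of $Q_t^w$ is $\int_0^{F_t(y)}w$, where $F_t$ is the cdf of $P_t$. Whenever $D(\theta,t)$ is finite, data processing gives
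$$K(P_\theta,Q_t^w)\le D(\theta,t)-\int g_{\theta,t}\log w.\tag{5}$$
All of this applies to discrete as well as continuous families.

Put $m(v)=\min(v,1-v)$ and $S(v)=-\log(2m(v))-1$. Under the uniform distribution, $S+1$ is standard exponential, so $\int S=0$. For a monotone probability density $g$ on $(0,1)$, define
$$\Delta(g)=1+\int g\log(2mg),\qquad \tau(g)=\int g(v)\,\mathrm{sgn}(v-\tfrac12)\,dv .$$
When $\int g\log g$ is finite, so is $\int gS$, and
$$\int gS=\int g\log g-\Delta(g).\tag{6}$$

**Lemma 3.1.** *For monotone probability densities on $(0,1)$, the following hold.*

**(a)** $\Delta(g)\le\log2$.

**(b)** *$\|g-1\|_1\le2|\tau(g)|$. Moreover, for each $\eta>0$ there is $M<\infty$ such that $\Delta(g)\le\eta+M|\tau(g)|$ for all $g$.*

**(c)** *If $g_n\to g$ almost everywhere, then $\limsup_n\Delta(g_n)\le\Delta(g)$.*

**Proof.** For (a) and (b) we may assume, by symmetry, that $g$ is nonincreasing. Its cdf $F$ satisfies $vg(v)\le F(v)$, and therefore
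$$\int g(v)\log(vg(v))\,dv\le\int g\log F=-1 .$$
Thus $\Delta(g)\le\int gf$, where $f(v)=\log(2m(v)/v)\le\log2$. This proves (a).

The function $F(v)-v$ is concave and vanishes at $0$ and $1$, so its maximum is at most twice its value at $1/2$. This is the inequality $\|g-1\|_1\le2|\tau(g)|$. Since $\int f=0$, we can choose $N\ge1$ with $\int\max(f,-N)\le\eta$. Then $\int gf\le\eta+N\|g-1\|_1$, which proves (b).

Every monotone density satisfies $mg\le1$. Part (c) is Fatou's lemma applied to the nonnegative functions $-g_n\log(mg_n)$. □

We first apply (5) with
$$w_k(v)=k^{-1}(2m(v))^{1/k-1},\qquad k>1.$$
This is the power calibration of Vovk (1993) and Sellke, Bayarri and Berger (2001), applied to a two-sided $p$-value.

**Theorem 3.1.** *Let $r>\log2$ and $k=1+r-\log2$.*

**(a)** *In every family with positive densities and monotone likelihood ratio, the correction $Q_t=Q_t^{w_k}$ satisfies*
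$$K(P_\theta,Q_t)\le\log(2k)+\frac{D(\theta,t)-r}{k}\qquad\text{for all }\theta,t.\tag{7}$$
*In particular, $G(r)\ge k-1-\log k>0$.*

**(b)** *If $\log(2k)$ is replaced by any smaller number, there is a natural exponential family in which no correction satisfies (7).*

**Proof.** **(a)** We may assume that $D=D(\theta,t)$ is finite. Since $\log w_k=-\log k+(1-1/k)(S+1)$, relations (5) and (6) and Lemma 3.1(a) give
$$K(P_\theta,Q_t)\le D+\log k-(1-1/k)(D+1-\log2).$$
This is (7). A risk $R\ge r$ is therefore reduced by at least $r-\log(2k)=k-1-\log k$.

**(b)** Consider the family with densities proportional to $e^{\theta y}w_n(y)$ on $(0,1)$, and take $t=0$. The quantile function $y_0$ is one-to-one, with $y_0(v)=\frac12(2v)^n$ for $v\le\frac12$ and $y_0(1-v)=1-y_0(v)$.

Let $\sigma$ have mass $1/k$ at $1$ and density $k^{-1}(1-1/k)\sigma^{1/k-1}$ on $(0,1)$. Take as prior the law of $\theta=\pm n\sigma^{-n}$, with an independent fair sign.

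For the negative sign, $e^{\theta y_0(v)}$ is at most $1$. As $n\to\infty$, it tends to $1$ for $v<\sigma/2$ and to $0$ for $v>\sigma/2$. It is at least $e^{-1}$ for $v\le\sigma/4$. Hence $g_{\theta,0}\le4e/\sigma$, and $g_{\theta,0}$ converges to the uniform density on $(0,\sigma/2)$. The positive sign gives the reflected densities. By dominated convergence,
$$ED(\theta,0)\to E\log(2/\sigma)=\log2+k-1=r .$$

The prior mixture of the limiting densities is $E[\sigma^{-1}\mathbb I\{\sigma>2m(v)\}]=w_k(v)$. The mutual information in the limiting model is thus
$$r-\int w_k\log w_k=r-(k-1-\log k)=\log(2k).$$
Lower semicontinuity gives $\liminf_n\inf_Q EK(P_\theta,Q)\ge\log(2k)$. Averaging (7) over the prior now proves the assertion. □

## 4 The exact threshold for exponential families

From now on $q_\theta(y)=\exp\{\theta y-A(\theta)\}$, where $\nu$ is a measure on $\mathbb R$ that is not concentrated at one point. The set $\Theta$ is any open interval on which $A$ is finite.

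### 4.1 Bernoulli limits and unbiased tests

A mixture of Bernoulli distributions is again Bernoulli. A Bernoulli plug-in can therefore be Bayes while having positive risk. We shall see that this is the only obstruction to a guaranteed improvement, provided that limits of the family are taken into account.

**Definition 4.1.** *A pair $(p_1,p_2)$ with $0<p_1<p_2<1$ is a Bernoulli limit of the family if there are $\theta_n,\theta_n'\in\Theta$ such that, for all $u\in(0,1)$,*
$$\int q_{\theta_n}^{1-u}q_{\theta_n'}^{u}\,d\nu\ \longrightarrow\ p_1^{1-u}p_2^u+(1-p_1)^{1-u}(1-p_2)^u .\tag{8}$$

This is Le Cam's convergence of two-point experiments, expressed through Hellinger transforms.

Let $d(p',p)$ be the Kullback-Leibler divergence between the Bernoulli distributions with means $p'$ and $p$, and let $H_2$ be the binary entropy. With $p_\lambda=(1-\lambda)p_1+\lambda p_2$, the Shannon capacity of the pair is
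$$\mathrm{Cap}(p_1,p_2)=\max_{0\le\lambda\le1}\big\{H_2(p_\lambda)-(1-\lambda)H_2(p_1)-\lambda H_2(p_2)\big\}.$$
It is continuous on $[0,1]^2$, at most $\log2$, and positive when $p_1\ne p_2$. The expression in braces equals $(1-\lambda)d(p_1,p_\lambda)+\lambda d(p_2,p_\lambda)$, and its derivative in $\lambda$ is $d(p_2,p_\lambda)-d(p_1,p_\lambda)$. At the maximizer, both divergences therefore equal the capacity. We define
$$r^*=\sup\{\mathrm{Cap}(p_1,p_2):\ (p_1,p_2)\text{ is a Bernoulli limit}\},\tag{9}$$
with $r^*=0$ if there is no Bernoulli limit.

To get below $\log2$, we supplement $S$ with a two-sided test. Since $P_t$ is nondegenerate, there is a smallest $s_t\in(0,\frac12)$ such that
$$\int_{s_t}^{s_t+1/2}y_t=\frac12\int y_t .$$
Let $\chi_t=-1$ on $(s_t,s_t+\frac12)$ and $\chi_t=1$ elsewhere. Then $\int\chi_t=\int\chi_ty_t=0$. Put
$$\omega(\theta,t)=\int\chi_t\,g_{\theta,t}.$$
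The function $(1+\chi_t)/2$ represents the uniformly most powerful unbiased test of $\theta=t$ at level $1/2$, and $(1+\omega)/2$ is its power (Lehmann and Romano, 2005, Section 4.2). The first lemma is a classical property of this test, which we prove for completeness.

**Lemma 4.1.** *If $\theta'$ lies between $t$ and $\theta$, then $0\le\omega(\theta',t)\le\omega(\theta,t)$.*

**Proof.** The density $g_{\theta',t}$ is a convex function of $y_t$. Subtract the affine function of $y_t$ that agrees with it at $v=s_t$ and $v=s_t+\frac12$, using the tangent if these two quantiles coincide. The product of the difference with $\chi_t$ is nonnegative, so $\omega(\theta',t)\ge0$.

Next let $\theta'=t+u(\theta-t)$ with $0<u<1$. Then $g_{\theta',t}=c\,g_{\theta,t}^u$ for a constant $c>0$. Let $b_0+b_1z$ be the chord of the concave function $cz^u$ through $z=g_{\theta,t}(s_t)$ and $z=g_{\theta,t}(s_t+\frac12)$, or the tangent if these coincide. Then $b_0\ge0$. With $\omega=\omega(\theta,t)\in[0,1]$, we have
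$$(\chi_t-\omega)(g_{\theta',t}-b_0-b_1g_{\theta,t})\le0 .$$
Integration gives $\omega(\theta',t)-\omega+b_0\omega\le0$. □

The second lemma is the key step. It shows that, where the test has almost no power beyond its level, the likelihood ratio is almost two-valued.

**Lemma 4.2.** *Suppose that $\omega(\theta_n,t_n)\to0$ and $s_{t_n}\to s$. Assume either that $\theta_n>t_n$ for all $n$ and $s<\frac12$, or that $\theta_n<t_n$ for all $n$ and $s>0$. Then a subsequence of $g_n=g_{\theta_n,t_n}$ converges, almost everywhere and in $L^1$, to a probability density that is constant on $(0,2s)$ and on $(2s,1)$.*

**Proof.** We treat the first case, as the second follows by reflection. The functions $g_n$ are nondecreasing, and $g_n(v)\le1/(1-v)$. By Helly's theorem, we may assume that they converge pointwise to a finite nondecreasing function $g$.

Fix $u\in(0,1)$. Normalizing $g_n^u$ gives $g_{\theta',t_n}$ for some $\theta'$ between $t_n$ and $\theta_n$, and $\int g_n^u\le1$. By Lemma 4.1,
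$$0\le\int\chi_{t_n}g_n^u\le\omega(\theta_n,t_n).$$
The functions $g_n^u$ are bounded in $L^{1/u}$, and hence uniformly integrable. With $J=(s,s+\frac12)$ and $J^c=(0,1)\setminus J$, we obtain
$$\int_Jg^u=\int_{J^c}g^u\qquad\text{for all }u\in(0,1).$$

By uniqueness of Mellin transforms, the images under $g$ of Lebesgue measure on $J$ and on $J^c$ agree on $(0,\infty)$. Both have mass $\frac12$, so they agree on $[0,\infty)$.

The first image is carried by $[z_0,z_1]$, where $z_0=g(s+)$ and $z_1=g((s+\frac12)-)$. On the other hand, $g\le z_0$ on $(0,s)$ and $g\ge z_1$ on $(s+\frac12,1)$. The common image must therefore be $s\delta_{z_0}+(\frac12-s)\delta_{z_1}$. By monotonicity, $g=z_0$ on $(0,2s)$ and $g=z_1$ on $(2s,1)$.

It remains to check that no mass is lost. Since $s<\frac12$, the $g_n$ are uniformly bounded on $(s_{t_n},s_{t_n}+\frac12)$ for large $n$. Hence
$$\int g=2\int_Jg=\lim_n\{1-\omega(\theta_n,t_n)\}=1 .$$
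Scheffé's lemma gives convergence in $L^1$. □

### 4.2 Dominance and a matching lower bound

**Theorem 4.1.** *Consider a one-parameter natural exponential family on an open interval $\Theta$, and let $r^*$ be given by (9).*

**(a)** *For each $c>r^*$, there are $\varepsilon\in(0,1)$ and a correction $Q$ such that*
$$K(P_\theta,Q_t)\le D(\theta,t)-\varepsilon\{D(\theta,t)-c\}\qquad\text{for all }\theta,t\in\Theta .\tag{10}$$
*Consequently, $G(r)>0$ for all $r>r^*$.*

**(b)** *For $0<r<r^*$ and each $\eta>0$, there is a problem of level $r$, with a two-point set $C$, in which no predictive distribution improves on the plug-in by $\eta$ at both points. Consequently, $G(r)=0$.*

**Proof.** **(a)** Fix $c_0\in(r^*,c)$, and take $M$ from Lemma 3.1(b) with $\eta=c_0/2$. Write $\Delta(\theta,t)$ and $\tau(\theta,t)$ for the values of $\Delta$ and $\tau$ at $g_{\theta,t}$. Note that $\tau(\theta,t)$ has the sign of $\theta-t$. For $N>0$ and $\theta\ne t$, put
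$$\Phi_N(\theta,t)=\frac{\Delta(\theta,t)-N\omega(\theta,t)-c_0}{\tau(\theta,t)} .$$

*Step 1. There is $N$ such that $\Phi_N(\theta^+,t)\le\Phi_N(\theta^-,t)$ whenever $\theta^-<t<\theta^+$.*

Suppose not. For each $n$, choose a triple $\theta_n^-<t_n<\theta_n^+$ that violates the inequality with $N=n$. Denote the associated quantities by $g_n^\pm$, $\Delta_n^\pm$, $\tau_n^\pm$ and $\omega_n^\pm$. Let $\lambda_n^\pm$ be weights that sum to one and are proportional to $1/|\tau_n^\pm|$. Then
$$\sum_\pm\lambda_n^\pm\tau_n^\pm=0,\qquad \sum_\pm\lambda_n^\pm(\Delta_n^\pm-n\omega_n^\pm)>c_0 .\tag{11}$$

By Lemma 3.1(b), the common value of $\lambda_n^\pm|\tau_n^\pm|$ exceeds $c_0/(4M)$. Each factor is at most one, so $\lambda_n^\pm$ and $|\tau_n^\pm|$ are all bounded away from zero. Lemma 3.1(a) and (11) then give $\omega_n^\pm\to0$.

Pass to a subsequence along which $\lambda_n^\pm\to\lambda^\pm$ and $s_{t_n}\to s$. If $s=0$, Lemma 4.2 gives $g_n^+\to1$ in $L^1$ along a subsequence, which contradicts the lower bound on $\tau_n^+$. The case $s=\frac12$ is excluded in the same way, using $g_n^-$. Thus $p=1-2s$ lies in $(0,1)$.

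For $p'\in[0,1]$, let
$$f_{p'}=\frac{1-p'}{1-p}\,\mathbb I_{(0,1-p)}+\frac{p'}{p}\,\mathbb I_{[1-p,1)} .$$
These densities satisfy
$$\int f_{p'}\log f_{p'}=d(p',p),\qquad \tau(f_{p'})=\frac{p'-p}{\max(p,1-p)} .\tag{12}$$
By Lemma 4.2, we may assume that $g_n^\pm\to f_{p^\pm}$ almost everywhere and in $L^1$. Relations (11) and (12) show that $p^-<p<p^+$ and $\sum_\pm\lambda^\pm p^\pm=p$. In particular, $\sum_\pm\lambda^\pm f_{p^\pm}=1$. Using (11), Lemma 3.1(c), (6) and $\int S=0$, we get
$$c_0\le\sum_\pm\lambda^\pm\Delta(f_{p^\pm})=\sum_\pm\lambda^\pm d(p^\pm,p)\le\mathrm{Cap}(p^-,p^+).\tag{13}$$

The values $p^-=0$ and $p^+=1$ have not been excluded, so we move inward before applying Definition 4.1. Fix $\zeta\in(0,1)$. By continuity, there are $\tilde\theta_n^\pm$ between $t_n$ and $\theta_n^\pm$ with $\tau(\tilde\theta_n^\pm,t_n)=\zeta\tau_n^\pm$. Lemma 4.1 gives $\omega(\tilde\theta_n^\pm,t_n)\to0$. By Lemma 4.2 and (12), along a subsequence,
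$$g_{\tilde\theta_n^\pm,t_n}\to f_{\tilde p^\pm}\ \text{ in }L^1,\qquad \tilde p^\pm=p+\zeta(p^\pm-p)\in(0,1).$$
Now $\int q_\theta^{1-u}q_{\theta'}^u\,d\nu=\int g_{\theta,t}^{1-u}g_{\theta',t}^u$, and the right side is continuous under $L^1$ convergence. So $(\tilde p^-,\tilde p^+)$ is a Bernoulli limit, and its capacity is at most $r^*$. Letting $\zeta\uparrow1$ gives $\mathrm{Cap}(p^-,p^+)\le r^*<c_0$, contrary to (13).

*Step 2. Construction of the correction.*

Take $N$ from Step 1. By the choice of $M$, we have $\Phi_N(\theta,t)\le M$ for $\theta>t$ and $\Phi_N(\theta,t)\ge-M$ for $\theta<t$. Hence
$$\kappa_t=\max\Big\{-M,\ \sup_{\theta>t}\Phi_N(\theta,t)\Big\}$$
lies in $[-M,M]$. By Step 1, it satisfies
$$\Delta(\theta,t)\le c_0+\kappa_t\tau(\theta,t)+N\omega(\theta,t)\qquad\text{for all }\theta\in\Theta .\tag{14}$$

For fixed $t$ and $\theta$ in a compact subset of $\Theta$, the functions $g_{\theta,t}$ are bounded in $L^{1+\delta}$ for some $\delta>0$. So $\Phi_N$ is continuous in $\theta\neq t$, the supremum may be taken over rational $\theta$, and $\kappa_t$ is measurable in $t$.

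Define
$$S_t(v)=S(v)+\kappa_t\,\mathrm{sgn}(v-\tfrac12)+N\chi_t(v).$$
Then $\int S_t=0$. By (6) and (14),
$$\int g_{\theta,t}S_t\ge D(\theta,t)-c_0 .$$
Since $|S_t|\le|S|+M+N$ and $S+1$ is standard exponential, there is a finite constant $b>0$, independent of $t$, such that
$$\int e^{\varepsilon S_t}\le1+\frac{\varepsilon^2}{2}\int S_t^2e^{|S_t|/2}\le1+b\varepsilon^2,\qquad 0<\varepsilon\le\tfrac12 .$$
Let $Q_t=Q_t^w$ with $w$ proportional to $e^{\varepsilon S_t}$. By (5),
$$K(P_\theta,Q_t)\le D(\theta,t)-\varepsilon\{D(\theta,t)-c_0\}+b\varepsilon^2 .$$
Taking $\varepsilon=\min\{\frac12,(c-c_0)/b\}$ proves (10). For $r>r^*$, choose $c\in(r^*,r)$ and take expectations in (10). This gives $G(r)\ge\varepsilon(r-c)>0$.

**(b)** Take a Bernoulli limit $(p_1,p_2)$ with capacity greater than $r$, and sequences as in (8). Put
$$\theta_n(u)=(1-u)\theta_n+u\theta_n',\qquad Z_n=\log\frac{q_{\theta_n'}}{q_{\theta_n}}(Y),$$
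and let $a_n(u)$ be the logarithm of the left side of (8). Under $\theta_n(u)$, the cumulant generating function of $Z_n$ is $z\mapsto a_n(u+z)-a_n(u)$.

The functions $e^{a_n}$ are analytic and bounded by one on the strip $0<\operatorname{Re}u<1$. By Vitali's theorem, $a_n$ and all its derivatives converge locally uniformly on $(0,1)$ to their Bernoulli counterparts. Define $p(u)$ by $\operatorname{logit}p(u)=(1-u)\operatorname{logit}p_1+u\operatorname{logit}p_2$. For $u,u'\in(0,1)$, we obtain
$$D(\theta_n(u),\theta_n(u'))=a_n(u')-a_n(u)-(u'-u)a_n'(u)\ \longrightarrow\ d(p(u),p(u')).\tag{15}$$
By the continuity theorem for moment generating functions (Curtiss, 1942), the law of $Z_n$ under $\theta_n(u)$ converges to a two-point law. Its support does not depend on $u$, and its probabilities are $1-p(u)$ and $p(u)$.

Choose $0<u_1<u_2<1$ such that $c=\mathrm{Cap}(p(u_1),p(u_2))>r$. Let $\lambda$ attain this capacity, and define $u_0$ by $p(u_0)=(1-\lambda)p(u_1)+\lambda p(u_2)$. Consider the problem in which $C=\{\theta_n(u_1),\theta_n(u_2)\}$, the law of $X$ does not depend on $\theta$, and $\hat\theta=\theta_n(u_0)$. By (15), both plug-in risks tend to $c$, so the problem has level $r$ for large $n$.

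Under the prior $(1-\lambda,\lambda)$, every predictive distribution has Bayes risk at least $I(\theta;Y)\ge I(\theta;Z_n)$. By lower semicontinuity, $\liminf_n I(\theta;Z_n)\ge c$. The largest possible improvement in Bayes risk therefore tends to zero, which proves (b). □

**Remark 4.1.** The estimator in (b) is constant only for convenience. Adding a sufficiently small bounded function of $X$ makes it non-degenerate and changes the two risks by arbitrarily little. The theorem makes no assertion at $r=r^*$.

### 4.3 A criterion in terms of the variance function

Let $V$ be the variance function, so that $V(A'(\theta))=A''(\theta)$. At the mean $A'(\theta)$,
$$V''=\frac{A^{(4)}(\theta)}{A''(\theta)^2}-\frac{A'''(\theta)^2}{A''(\theta)^3}.\tag{16}$$
This is the excess kurtosis minus the squared skewness. By Pearson's inequality it is at least $-2$, with equality exactly for two-point distributions. The *Fisher length* of an interval of parameters is the integral of $\sqrt{A''(\theta)}$ over it. Affine transformations of $Y$ change neither $V''$ nor Fisher length.

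**Theorem 4.2.** *For a one-parameter natural exponential family on an open interval $\Theta$, the following are equivalent.*

**(i)** *$G(r)>0$ for all $r>0$.*

**(ii)** *The family has no Bernoulli limit.*

**(iii)** *For each $\ell>0$ there is $\delta>0$ such that every compact subinterval of $\Theta$ of Fisher length $\ell$ contains a point at which $V''\ge-2+\delta$.*

**Proof.** Theorem 4.1 gives the equivalence of (i) and (ii).

Suppose that there is a Bernoulli limit, and use the notation of the proof of Theorem 4.1(b). The variable $Z_n$ is an affine function of $Y$, so (16) and Fisher length can be computed from $a_n$. On the segments $\{\theta_n(u):\frac14\le u\le\frac34\}$, the convergence of the derivatives of $a_n$ shows that $V''\to-2$ uniformly. The Fisher lengths of these segments have a positive limit. Hence (iii) fails.

Conversely, suppose that (iii) fails. There are then intervals of a fixed Fisher length $\ell$ on which $-2\le V''<-2+1/n$. Standardize $Y$ to have mean $0$ and variance $1$ at the Fisher midpoint of the $n$th interval, and let $A_n$ be its cumulant generating function there.

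At signed Fisher distance $s$ from the midpoint, let $\vartheta_n(s)$, $\mu_n(s)$ and $\sigma_n(s)$ be the natural parameter, mean and standard deviation of the standardized family. Then
$$\vartheta_n'=\frac1{\sigma_n},\qquad \mu_n'=\sigma_n,\qquad (A_n\circ\vartheta_n)'=\frac{\mu_n}{\sigma_n},\qquad \sigma_n''=\tfrac12V''\sigma_n,\tag{17}$$
with $\vartheta_n(0)=\mu_n(0)=A_n(0)=0$ and $\sigma_n(0)=1$.

The function $\sigma_n$ is positive and concave on $[-\ell/2,\ell/2]$, so $|\sigma_n'(0)|\le2/\ell$. Along a subsequence, $\sigma_n'(0)\to b$. The last equation in (17) then gives $\sigma_n(s)\to\cos s+b\sin s$ uniformly.

This limit is positive near $0$. It is also the solution of (17) for the standardized Bernoulli distribution with skewness $2b$. By the first three equations, $A_n$ converges near $0$ to the cumulant generating function of that distribution. For a small fixed $z>0$, the two members with standardized natural parameters $-z$ and $z$ have Hellinger transform
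$$\exp\{A_n((2u-1)z)-(1-u)A_n(-z)-uA_n(z)\}.$$
They therefore satisfy (8) for some $0<p_1<p_2<1$, and (ii) fails. □

## 5 Illustrations and final comments

**Example 5.1.** *(An extremal model for Gamma prediction)* Take $\alpha=2$ and $\gamma=1$ in Theorem 2.1. Then $B$ is uniform and $X=\beta/(2B)$ has a Pareto distribution. The plug-in $\mathrm{Ga}(2,X)$ has risk $2(1-\log2)\approx0.614$. Its expansion is the exponential density with mean $2X$, which has risk $\psi(2)\approx0.423$. No predictive density has a smaller maximum risk, even under a constraint $\beta>a$ or $\beta<b$.

**Example 5.2.** *(Classical families)* Condition (iii) of Theorem 4.2 holds whenever $\inf V''>-2$. Hence $r^*=0$ in each of the following families, with $\alpha$, $n$ and $\lambda$ known.

| Family | $V(\mu)$ | $V''(\mu)$ |
|---|---|---|
| Normal with known variance | constant | $0$ |
| Gamma with shape $\alpha$ | $\mu^2/\alpha$ | $2/\alpha$ |
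| Poisson | $\mu$ | $0$ |
| Binomial with $n\ge2$ trials | $\mu-\mu^2/n$ | $-2/n$ |
| Negative binomial with size $n$ | $\mu+\mu^2/n$ | $2/n$ |
| Inverse Gaussian with shape $\lambda$ | $\mu^3/\lambda$ | $6\mu/\lambda$ |

In each case, and for every $r>0$, a single correction dominates all plug-in densities of level $r$ by a fixed margin. This holds for every parametric restriction and every model for $X$. The first two rows recover the existence of the improvements of Fourdrinier et al. (2011) and L'Moudden et al. (2017).

**Example 5.3.** *(Positive thresholds)* For the Bernoulli family with mean restricted to $(p_1,p_2)$, and estimates in the same interval, $r^*=\mathrm{Cap}(p_1,p_2)$. Every threshold in $(0,\log2]$ therefore occurs.

The largest threshold also occurs for the absolutely continuous family
$$q_\theta(y)\propto\exp\{\theta y-\lfloor y\rfloor^3\},\qquad y>0,\quad\theta\in\mathbb R .$$
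To see this, put $t_n=(n+1)^3-n^3$. Under $t_n$, the integer and fractional parts of $Y$ are independent, and the fractional part tends to $1$ in probability. Moreover,
$$\frac{P_{t_n}(\lfloor Y\rfloor=j+1)}{P_{t_n}(\lfloor Y\rfloor=j)}=\exp\{3(n-j)(n+j+1)\}.$$
It follows that $E_{t_n}e^{z(Y-n-1)}\to(1+e^z)/2$ for every real $z$. The parameters $t_n+\operatorname{logit}p_1$ and $t_n+\operatorname{logit}p_2$ then satisfy (8) for any $0<p_1<p_2<1$. Thus $r^*=\log2$.

We close with two comments on models with several parameters.

- Inequality (10) can be summed over independent coordinates of $Y$. If each of $j$ coordinates belongs to a family with $r^*=0$, choosing $c<r/j$ gives a guaranteed improvement at any level $r>0$. This covers, for example, any estimator of a vector of Poisson means that has positive components and a finite risk bounded away from zero.

- The bound $r^*\le\log2$ does not extend to general exponential families with two parameters. If both Gamma parameters may be estimated, then $\mathrm{Ga}(\gamma,k_rX)$ is itself a plug-in density. By Theorem 2.1(a), it has constant risk $\rho(r)$ and is minimax on $C=\{\alpha\}\times(0,\infty)$. Since $\rho$ takes every positive value, $G$ vanishes identically for the two-parameter Gamma family.
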